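\documentclass[onecolumn,aps,notitlepage]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\EL}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{A common criticality corridor for active threshold networks\\
on all nearly regular topologies of high degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Simulations and mean-field calculations suggest that threshold networks of
high degree $K$ are critical only in a narrow corridor of the fraction $F_+$
of excitatory links, and that their wiring hardly matters. We prove a version
of this claim for the attractors of the deterministic dynamics. The wiring is
any directed graph with in-degrees close to $K$ and out-degrees at most $2K$.
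The link signs are independent, the threshold is fixed, and $K\to\infty$. On
all these graphs the corridor lies at
$F_+=\frac12+\frac12\sqrt{(\ln K+O(\ln\ln K))/K}$, in the following sense.
Call an attractor live if all but a fraction $\ln K/K$ of the nodes have at
least a fixed fraction of their inputs active. Below the corridor, every live
attractor, whatever its period, amplifies random perturbations of a suitable
small density by a diverging factor. Above it, a network of at most
$\exp(K^{1/4})$ nodes started at high activity freezes almost completely and
damps perturbations. We also prove that for $F_+\ge1/2$ every live attractor
has the mean-field activity. Near the corridor, a start at high activity leads
to a live attractor on Erd\H{o}s--R\'enyi graphs, complete graphs and lattices
of that size.
\end{abstract}
\maketitle

\section{Introduction}

Neurons, genes and social agents act on one another with both signs, and the
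proportion of inhibitory links is one of the few parameters that such systems
can regulate globally. Their wiring, however, is far from random. It is
spatial, modular and rich in short loops. A prediction about the effect of
inhibition is therefore most useful if it survives a change of topology.

Random threshold networks (RTNs) are a standard setting for this question
\cite{Rohlf,Szejka}. Pinheiro Neto, de Aguiar, Brum and Bornholdt
\cite{source} varied the fraction $F_+$ of excitatory links. Besides the
familiar transition at small degree $K$, they found a second critical line at
high $K$, a narrow corridor in which excitation slightly dominates. They
argued that the long-time dynamics in this regime is set by $F_+$ and is
insensitive to the topology. Their evidence consists of simulations on two
random ensembles and of the annealed approximation \cite{DP}, which redraws
the links at every step.

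Earlier justifications of this approximation do not reach the attractors. On
sparse random graphs it is exact up to times of order $\ln n$, where $n$ is
the number of nodes \cite{DGZ,HN}. For densely connected networks there are
limit theorems on fixed time intervals \cite{Amari}, surveyed in
\cite{Touboul}. For a prescribed graph of large degree, the closest results
describe a fixed number of iterations of a Lipschitz rule \cite{Hachem,GHN}.
Fixed points and cycles of fixed length have been counted on random and
complete graphs \cite{ST,Hwang,Marcus}. An attractor, in contrast, may be
exponentially long, and its states depend on all the links. Such dependence
can matter: the annealed approximation fails in simulations when a node at
threshold keeps its own state \cite{Szejka}.

Here we locate the corridor, as $K\to\infty$, for every graph with in-degrees
close to $K$ and out-degrees at most $2K$. Only the signs are random. Below
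the corridor, every attractor that keeps almost all neighborhoods active is
unstable to sparse random perturbations. Above it, a network of at most
$\exp(K^{1/4})$ nodes started at high activity freezes and is stable. For
$F_+\ge1/2$ we also show that the attractors with active neighborhoods all
have the mean-field activity. The results are stated in Sec.~II and proved in
Sec.~III.

\section{Dynamics of RTNs on a given topology}

\subsection{Model definition}

A \emph{$K$-topology} is a directed graph on $n$ nodes, without self-links or
repeated links, whose in-degrees satisfy $|k_i-K|\le K^{3/4}$ and whose
out-degrees are at most $2K$. Complete graphs, lattices with a long
interaction range, rings of layers and unions of cliques are examples. So are
directed Erd\H{o}s--R\'enyi (ER) graphs with $n\le\exp(K^{1/4})$, with
probability tending to one.

Each link $j\to i$ independently receives the sign $w_{ij}=+1$ with
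probability $F_+$, and $w_{ij}=-1$ otherwise. (Ref.~\cite{source} fixes the
total number of positive links instead.) For a fixed integer $h\ge0$, the state
$\sigma\in\{0,1\}^n$ evolves by $\sigma(t+1)=U(\sigma(t))$, where
\begin{equation}
U_i(\sigma)=\one[S_i(\sigma)>h],\qquad S_i(\sigma)=\sum_{j\to i}w_{ij}\sigma_j .
\end{equation}
An \emph{attractor} is any periodic orbit of $U$. The global and local
activities are
\begin{equation}
A=\frac1n\sum_i\sigma_i,\qquad a_i=\sum_jP_{ij}\sigma_j,\qquad
P_{ij}=\frac{\one[j\to i]}{k_i}.
\end{equation}
The column sums of $P$ are at most $2+o(1)$. In the \emph{standard start} each
node is active with probability $0.9$, independently of everything else.

Perturb a uniformly chosen state of an attractor by flipping each node
independently with probability $\delta$. Let $d(\delta)$ be the expected
fraction of nodes at which the two copies differ one step later. The
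\emph{gain} of the attractor is
\begin{equation}
\Lambda=\sup_{0<\delta\le1/2}d(\delta)/\delta .
\end{equation}
The sensitivity of Ref.~\cite{source}, averaged over the attractor, is the
limit of the same ratio as $\delta\to0$.

The silent state is absorbing, and on a ring of layers or a union of cliques
any portion of the network can stay silent forever. To set such attractors
aside, fix $a_0\in(0,1/2]$. We call an attractor \emph{live} if the fraction
of nodes with $a_i<a_0$, averaged over the attractor, is at most $\ln K/K$.

\subsection{Parameter space}

The natural variables at high degree are
\begin{equation}
\mu=2F_+-1,\qquad \gamma=\mu\sqrt K,\qquad
\lambda=\sqrt{K/2\pi}\;e^{-\gamma^2/2}.
\end{equation}
Near the corridor, $\lambda$ is the leading term of the annealed sensitivity.
It equals one at $\gamma^2=\ln K-\ln2\pi$. Our main result places the
transition of the actual network there, up to $O(\ln\ln K)$.

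\begin{theorem}\label{thm:corridor}
Fix $h$, $a_0$ and $\varepsilon>0$. There are constants $x_0$ and $K_0$ such
that, for every $K\ge K_0$ and every $K$-topology, each of the following holds
with probability at least $1-\varepsilon$.

(a) If $\gamma\le\sqrt{\ln K-7\ln\ln K}$, then every live attractor has gain
$\Lambda\ge1/\varepsilon$.

(b) If $\gamma\ge\sqrt{\ln K+x_0}$ and $n\le\exp(K^{1/4})$, then the attractor
reached from the standard start is live and has gain $\Lambda\le\varepsilon$.
At most $\varepsilon n/K$ nodes change their state on it.
\end{theorem}

Part (a) places no restriction on $n$, on the period, or on how the attractor
is reached. It shows that a live attractor can have a gain of order one only
if excitation dominates. The activity is also the same on all $K$-topologies.
Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:activity}
Fix $h$, $a_0$ and $\varepsilon>0$. For all large $K$, every $K$-topology and
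every $F_+\ge1/2$, the following holds with probability at least
$1-\varepsilon$. On every live attractor the time average of
$|A(t)-A_\infty|$ is at most $\varepsilon$, where $A_\infty$ is the unique
solution in $[1/2,1]$ of
\begin{equation}
A_\infty=\Phi\big(\gamma\sqrt{A_\infty}\big).\label{eq:Ainf}
\end{equation}
\end{theorem}

Equation~\eqref{eq:Ainf} is the large-$K$ form of the fixed point equation of
Ref.~\cite{source}.

\subsection{Sustained activity}

On the usual topologies, liveness need not be assumed near the corridor.

\begin{proposition}\label{prop:live}
Consider $K$-topologies with $n\le\exp(K^{1/4})$ that satisfy one of two
conditions:

(i) every state with $A\ge3/4$ has at most $n\ln K/K$ nodes with $a_i<1/2$;

(ii) for a constant $D$, the inputs of any one node have at most $DK$ inputs
between them.

\noindent There is a constant $\gamma_0$, depending only on $h$ and $D$, such
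that for $\gamma\ge\gamma_0$ the attractor reached from the standard start is
live with probability tending to one.
\end{proposition}

Condition (i) covers complete graphs and typical ER graphs. Condition (ii)
covers lattices of fixed dimension and unions of cliques. The proof is in
Appendix~A. On these graphs the attractor reached from the standard start thus
passes from diverging gain to small gain across the corridor.

\section{Mean-field theory on attractors}

We argue along sequences with $K\to\infty$ on which $\gamma$ has a limit in
$[-\infty,\infty]$. Let $\Sigma_m$ be a sum of $m$ independent signs. For
$0\le\mu<1$ and $x$ of the same parity as $m$,
\begin{equation}
\Prob(\Sigma_m=x)=2^{-m}\binom{m}{(m+x)/2}(1-\mu^2)^{m/2}e^{x\operatorname{artanh}\mu}.
\label{eq:point}
\end{equation}
For $\mu\ge0$, Hoeffding's inequality gives
\begin{equation}
p(m):=\Prob(\Sigma_m\le h)\le e^{h-\mu^2m/2}.\label{eq:tail}
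\end{equation}

Suppose that $|\gamma|\to\infty$. In a fixed state, the nodes with
$a_i\ge a_0$ independently take the next value $\one[\gamma>0]$ with
probability $1-o(1)$. By a union bound over the $2^n$ states, all but $o(n)$
of these nodes do so in every state, with probability tending to one. For
$\gamma\to-\infty$ there is then no live attractor. For $\gamma\to+\infty$ we
obtain Theorem~\ref{thm:activity}, since $A_\infty\to1$.

Section~III\,A treats bounded $\gamma$ in both theorems. Section~III\,B proves
Theorem~\ref{thm:corridor}(a) for $\gamma\to\infty$, and Sec.~III\,C proves
part (b).

\subsection{Activity and gain near balance}

Let $\gamma$ have a finite limit. Suppose that, with probability at least
$\varepsilon$, some live attractor violates the claim under consideration.
Condition on this event, select such an attractor, and let $X_0$ be a uniform
state on it. All limits in this subsection are taken along a fixed free
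ultrafilter.

We will replace a state of the attractor by a random state with the same
persistent features. We then show that these features can be recovered from
the future of the new state, which leaves no entropy to pay for a deviation
from mean-field theory. The use of side information is a form of pinning
\cite{Montanari}, and Lemma~\ref{lem:entropy} is in the spirit of the entropy
inequalities of \cite{BS}.

\emph{Response of one node.} We first smooth the rule at low activity. Attach
independent standard Gaussians $\zeta_i$ to the nodes, write $W$ for the signs
together with the $\zeta_i$, and set
\[
\tilde U_i(\sigma)=\one\big[S_i(\sigma)+\sqrt K\,(a_0/2-a_i(\sigma))_+\,\zeta_i>h\big].
\]
Take finitely many fixed states $\xi^l$, and let $q$ be the joint empirical
law of their values on the inputs of $i$. Under the unconditioned law of $W$,
the central limit theorem shows that the outputs $\tilde U_i(\xi^l)$ have law
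$Q(q)+o(1)$. Here $Q(q)$ is the law of the bits
\[
\one\big[\gamma q(\xi^l)+g_l+(a_0/2-q(\xi^l))_+\zeta>0\big],
\]
where $q(\cdot)$ denotes a mean, and $g$ is centered Gaussian, independent of
$\zeta$, with $\E g_lg_{l'}=q(\xi^l\xi^{l'})$. Each field has variance bounded
below. Hence $Q$ is continuous and the convergence is uniform in $q$. Also,
bits $l$ and $l'$ differ with probability at most
$\omega(q(\xi^l\ne\xi^{l'}))$, for a concave increasing $\omega$ with
$\omega(0+)=0$.

For two fixed states at distance $o(n)$, the images differ at each node
independently, and at $o(n)$ nodes on average. They differ at a given positive
fraction of the nodes with probability less than $8^{-n}$. By a union bound,
$\tilde U$ maps all pairs at distance $o(n)$ to pairs at distance $o(n)$, with
probability tending to one. Since the attractor is live,
$X_t:=\tilde U^t(X_0)$ is within $o(n)$ of $U^t(X_0)$ for each fixed $t$. Fix
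$\delta$, and let a prime denote a copy with each bit flipped independently
with probability $\delta$. Then $U(X_t')$ and $\tilde U(X_t')$ also agree up
to $o(n)$ nodes.

\emph{Profiles.} A \emph{hint} is a random variable with $e^{o(n)}$ possible
values. It may use auxiliary randomness. For a finite list $\xi$ of random
states, some hint $L$ minimizes the mean conditional entropy
$\lim n^{-1}\sum_iH(\xi_i|L)$. To find it, join a slowly growing number of
hints from a minimizing sequence. Let $\nu_i$ be the law of $\xi_i$ given $L$.
By Pinsker's inequality, no further hint changes $\nu_i$ by more than $o(1)$
on average. In particular, the laws defined for different lists are consistent
up to $o(1)$.

The empirical law of $\xi$ on the inputs of $i$ equals
$\bar\nu_i:=\sum_jP_{ij}\nu_j$ up to $o(1)$ on average. Indeed, the values of
$\xi$ on a suitable sample of $O(n/\sqrt K)$ nodes form a hint that determines
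this empirical law up to $o(1)$, so the law is close to its conditional mean.
Likewise, the global empirical law is $n^{-1}\sum_i\nu_i+o(1)$.

Choose $i$ uniformly and pass to the limit in law, jointly for the countably
many lists used below. This gives random probability measures $\nu$ and
$\bar\nu$, with one coordinate for each state. We write $\EL$ for the
expectation over them and use subscripts for marginals. Their law on the
coordinates $X_t$ is invariant under time shifts, because $X_0$ is uniform on
a cycle. The bound on the column sums of $P$ gives, for lists $\alpha,\beta$
of equal length,
\begin{equation}
\EL\|\bar\nu_\alpha-\bar\nu_\beta\|_{TV}\le2\,\EL\|\nu_\alpha-\nu_\beta\|_{TV}.
\label{eq:transfer}
\end{equation}

\emph{An entropy bound.} An \emph{experiment} is a finite list that begins
with a seed $\xi^0$. Each later entry is either an \emph{update}, the image
under $\tilde U$ of an earlier entry, or a \emph{sample}. The bits of a sample
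are drawn independently with fresh randomness. The probability used at node
$i$ may depend on a hint and on the earlier entries at $i$. Given all earlier
variables, the mutual informations between these bits and any further hint sum
to $o(n)$. A sample therefore keeps its prescribed conditional law under
$\nu$.

Define a reference law $R$ for the experiment as follows. The seed has law
$\nu_{\xi^0}$. The updates have the joint law $Q(\bar\nu)$, independently of
the seed. The samples are drawn by their rules.

\begin{lemma}\label{lem:entropy}
For every experiment, the relative entropy satisfies
\[
\EL D(\nu\|R)\le\EL H_\nu(\xi^0)-\lim n^{-1}H(\xi^0|W)\le\ln2 .
\]
\end{lemma}

\begin{proof}
Given the whole list $\xi$, the variable $W$ must reproduce all its updates.
This confines $W$ to a set of unconditioned probability $\prod_iQ_i$, where
$Q_i$ is the probability of the required outputs at node $i$. Hence
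\[
-\sum_i\E\ln Q_i\le H(\xi)-H(\xi|W)+\ln(1/\varepsilon).
\]
We have $H(\xi)\le\sum_iH(\xi_i|L)+o(n)$. Also, $H(\xi|W)$ is at least
$H(\xi^0|W)$ plus the entropy of the fresh draws. Divide by $n$ and pass to
the limit. By lower semicontinuity, the left side is at least the mean under
$\EL\nu$ of $-\ln Q(\bar\nu)$, evaluated at the updates. On the right, expand
$H_\nu(\xi)$ by the chain rule. The terms of the samples cancel against the
fresh draws. Moving the terms of the updates to the left gives
$\EL D(\nu\|R)$.
\end{proof}

\emph{The persistent part.} We work in $L^2(\nu)$, with norm $\|\cdot\|$ and
inner product $(\cdot,\cdot)$. Apply the mean ergodic theorem to the
stationary sequence $X_u\otimes X_u$ under $\EL(\nu\otimes\nu)$. It gives a
positive operator $\mathcal C$, with trace at most one and kernel in $[0,1]$,
such that
\begin{equation}
\EL\Big\|\frac1S\sum_{u=s+1}^{s+S}X_u\otimes X_u-\mathcal C\Big\|_{HS}=\epsilon_S\to0
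\qquad(S\to\infty).\label{eq:ergodic}
\end{equation}
The error $\epsilon_S$ does not depend on $s$. Let $\Pi$ project onto the
closed range of $\mathcal C$, and let $\Pi_\eta$ project onto its eigenvalues
of size at least $\eta$. The rank of $\Pi_\eta$ is at most $1/\eta$.

\emph{Resampling.} We build experiments $Z_1\subset Z_2\subset\dots$, starting
from $Z_1=(X_0)$. Suppose that $Z=Z_k$ is given. Conditional expectation on
$Z$ has bounded rank, and $(1-\Pi)\mathcal C=0$. By Eq.~\eqref{eq:ergodic},
there is therefore a time $s=s_k$, later than all times in $Z$, with
\begin{equation}
\EL\big\|\nu\big((1-\Pi)X_s\,\big|\,Z\big)\big\|\le1/k .\label{eq:sk}
\end{equation}
Put $M=\nu(X_s|Z)$. To form $Z_{k+1}$, first append the missing $X_t$ with
$t\le s+k$. Next append a sample $Y_0$ drawn with the probabilities
$\nu_i(X_s|Z)$, and its successive updates $Y_1,\dots,Y_k$. Finally append
$X_s'$, $Y_0'$ and their updates.

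By Lemma~\ref{lem:entropy} and the chain rule, the mean conditional relative
entropies of $Z_{k+1}$ given $Z_k$ sum to at most $\ln2$. So, as $k\to\infty$,
the new entries have the same conditional law under $\nu$ and under $R$, up to
$o(1)$ in mean total variation.

Write $\alpha\simeq\beta$ if $\EL\|\nu_{Z,\alpha}-\nu_{Z,\beta}\|_{TV}\to0$ as
$k\to\infty$. For lists of one or two states whose updates are new entries,
\begin{equation}
\alpha\simeq\beta\quad\Longrightarrow\quad\tilde U\alpha\simeq\tilde U\beta .
\label{eq:propagate}
\end{equation}
To see this, use Eq.~\eqref{eq:transfer} to couple $\bar\nu_{Z,\alpha}$ and
$\bar\nu_{Z,\beta}$, with a common $Z$, so that $\alpha\ne\beta$ has mean
probability $o(1)$. Apply $Q$ to this coupling and use the modulus $\omega$.
The distance between the conditional laws $R(\tilde U\alpha|Z)$ and
$R(\tilde U\beta|Z)$ then has mean $o(1)$ under $\EL R_Z$. The same is true
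under $\EL\nu_Z$, because $\EL D(\nu_Z\|R_Z)\le\ln2$. This proves
Eq.~\eqref{eq:propagate}.

By construction $(Y_0,Y_0')\simeq(X_s,X_s')$. Hence $Y_u\simeq X_{s+u}$ for
each fixed $u$, and
\begin{equation}
(Y_1,\tilde UY_0')\simeq(X_{s+1},\tilde UX_s').\label{eq:probe}
\end{equation}
Under $R$, the sample $Y_0$ is independent of the new updates given $Z$. Thus
$(Y_0,Y_u)\simeq(Y_0,X_{s+u})$ for $u\ge1$, and Eq.~\eqref{eq:propagate} gives
\begin{equation}
(Y_t,Y_u)\simeq(Y_t,X_{s+u})\qquad\text{for fixed }0\le t<u .\label{eq:pairs}
\end{equation}

\emph{Recovering $M$ from the future.} Let $v=\Pi_\eta X_s$. The range of
$\Pi_\eta$ has finite dimension and consists of functions of the $X_t$.
Martingale convergence gives $\EL\|v-\nu(v|Z)\|\to0$. With Eq.~\eqref{eq:sk}
and stationarity,
\[
\limsup_k\EL\|M-v\|\le\EL\|(\Pi-\Pi_\eta)X_0\|,
\]
and the right side tends to zero with $\eta$.

Write $v=\mathcal C\phi$ with $\|\phi\|\le1/\eta$, and put
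$c_u=(X_{s+u},\phi)$. Both $|v|$ and $|c_u|$ are at most $1/\eta$. Split
$1,\dots,NS$ into $N$ consecutive blocks of length $S$. Let $\hat M_j$ and
$\check M_j$ be the averages of $c_uY_u$ and of $c_uX_{s+u}$ over block $j$.
Equation~\eqref{eq:ergodic} gives $\EL\|\check M_j-v\|\le\epsilon_S/\eta$. For
$j<j'$, Eq.~\eqref{eq:pairs} gives
$\EL|(\hat M_j-v,\hat M_{j'}-\check M_{j'})|\to0$. The average $\hat M$ of the
$\hat M_j$ therefore satisfies
\[
\limsup_k\EL\|\hat M-v\|^2\le\frac4{\eta^2N}+\frac{2\epsilon_S}{\eta^2}.
\]
By choosing first $\eta$ and then $N$ and $S$, we make
$\limsup_k\EL\|\hat M-M\|$ as small as we wish.

\emph{Conclusion.} Apply Lemma~\ref{lem:entropy} to the experiment
$(Y_0,Y_1,\dots,Y_{NS},Y_0',\tilde UY_0')$. Its seed satisfies
$\lim n^{-1}H(Y_0|W)\ge\EL H_\nu(Y_0|Z)$. Under $R$ the seed is independent of
the updates, so $D(\nu\|R)$ is at least their mutual information plus the
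relative entropy of the updates. It follows that
\begin{equation}
\EL D\big(\nu_{Y_1,\tilde UY_0'}\,\big\|\,Q(\bar\nu_{Y_0,Y_0'})\big)
\le\EL\big[H_\nu(Y_0|Y_1,\dots,Y_{NS})-H_\nu(Y_0|Z)\big].\label{eq:cancel}
\end{equation}
Bound the first entropy on the right by the logarithmic loss of the prediction
$\hat M$, clipped to $[\theta,1-\theta]$. Since $\nu(Y_0|Z)=M$, the right side
is at most $2\theta+\EL\|\hat M-M\|/\theta$ for every $\theta\in(0,1/2)$. The
left side of Eq.~\eqref{eq:cancel} therefore tends to zero as $k\to\infty$.

By Eqs.~\eqref{eq:transfer} and \eqref{eq:probe}, the mean distance between
$\nu_{X_{s+1},\tilde UX_s'}$ and $Q(\bar\nu_{X_s,X_s'})$ tends to zero as
well. By stationarity it does not depend on $s$. Hence, almost surely,
\begin{equation}
\nu_{X_1,\tilde UX_0'}=Q(\bar\nu_{X_0,X_0'}).\label{eq:annealed}
\end{equation}
This is the annealed approximation on the attractor.

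Put $a=\bar\nu(X_0)\ge a_0$. In Eq.~\eqref{eq:annealed} the first field is
$G\sim N(\gamma a,a)$. Given $G$ with $|G|\le\sqrt\delta$, the second field
differs from it by a Gaussian with mean $O(\delta)$ and variance
$\delta-a\delta^2$. Thus $\lim\E\,d(\delta)\ge c\sqrt\delta$ for small
$\delta$, with $c>0$. This is incompatible with $\Lambda<1/\varepsilon$, and
proves Theorem~\ref{thm:corridor}(a) for bounded $\gamma$.

Equation~\eqref{eq:annealed} also gives $\nu(X_1)=f(a):=\Phi(\gamma\sqrt a)$.
If $\gamma\ge0$ then $f\ge1/2$, so $a\ge1/2$ by stationarity. On $[1/2,1]$ we
have $f'(a)=z\Phi'(z)/2a\le1/4$, where $z=\gamma\sqrt a$. So
Eq.~\eqref{eq:Ainf} has a unique solution there. Stationarity and the column
sums of $P$ give
\[
\EL|a-A_\infty|\le2\,\EL|f(a)-A_\infty|\le\tfrac12\,\EL|a-A_\infty| .
\]
Therefore $\nu(X_1)=A_\infty$, and $\E|A(X_1)-A_\infty|\to0$. This completes
the proof of Theorem~\ref{thm:activity}.

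\subsection{Instability up to the corridor}

Now let $\gamma\to\infty$ with $\gamma^2\le\ln K-7\ln\ln K$. Then
\[
\lambda\ge\ln^3K,\qquad \kappa:=\lambda^2/K=e^{-\gamma^2}/2\pi\to0,\qquad
\mu\lambda=\gamma\sqrt\kappa\to0 .
\]
Along an attractor, define the \emph{margin} of node $i$ and the distance
between its inputs at two times by
\[
b_i(t)=\frac{S_i(\sigma(t))-h-\frac12}{\lambda},\qquad
\rho_i(t,t')=\frac{\#\{j\to i:\sigma_j(t)\ne\sigma_j(t')\}}{\lambda^2}.
\]
We write $\langle\cdot\rangle$ for the average over nodes and over times on
the attractor.

In mean-field theory the margins have density $\kappa$ near zero. A stable
attractor must open a gap in this density, at a cost in probability that is
exponential in $\kappa n$. To exclude it we must count trajectories to within
a factor $e^{o(\kappa n)}$, although $\kappa$ may be barely larger than $1/K$.
As in nonlinear large deviations \cite{CD,BM}, we first list the possible
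local fields at a small cost. We then predict each initial bit from the later
time at which the inputs of that node come closest to repeating.

Fix a window length $T$. For a node $i$ and a time $t$, let $g_0,\dots,g_T$ be
centered and jointly Gaussian, with $g_0=0$ and
$\E(g_\tau-g_{\tau'})^2=\rho_i(t+\tau,t+\tau')$. For a function $\Psi$ of the
margins $b_\tau=b_i(t+\tau)$, $0\le\tau\le T$, set
\[
I_i(\Psi)=\int_{\mathbb R}\E\,\Psi(x+g_0,\dots,x+g_T)\,dx .
\]
The mean-field value of $\Psi$ is $\kappa I_i(\Psi)$. Below, constants $C$
depend at most on $h$. Constants $C'$ may depend on all the fixed parameters.

\begin{lemma}\label{lem:count}
Fix $T\ge1$ and $\epsilon,r\in(0,1]$. Let $B$ be an event that depends only on
which of the inequalities $|b_\tau|\le r$ hold, and that requires at least one
of them. With probability tending to one, all live attractors satisfy
\begin{gather}
\langle\rho(t,t+T)\rangle\le C,\label{eq:tight}\\
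\tfrac12\langle I(\one_B)\rangle\le\kappa^{-1}\langle\one_B\rangle
+C\Big\langle\big(\epsilon+\min_{1\le\tau\le T}\rho(t,t+\tau)\big)^{1/2}\Big\rangle+o(1).
\label{eq:master}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Sketches.} The \emph{pattern} of a node is its history
$c\in\{0,1\}^{T+1}$ during $t,\dots,t+T$. For non-constant $c$, let
$v_{i,c}(t)$ be the number of inputs of $i$ with pattern $c$, divided by
$\lambda^2$. Let $y_i(t)$ be the number of inactive inputs at time $t$,
divided by $K\sqrt\kappa$.

Sample the nodes of each non-constant pattern at rate $\ln^{-2}K$, and the
inactive nodes at rate $\sqrt\kappa\ln^{-2}K$. If $v$ is one of the $v_{i,c}$
or $y_i$, the corresponding number of sampled inputs is binomial with mean
$v\lambda^2/\ln^2K\ge v\ln^4K$. By Bernstein's inequality, the resulting
estimate $\hat v$ satisfies
\begin{equation}
|\hat v-v|\le\sqrt{1+v}\,/\ln K\label{eq:sketch}
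\end{equation}
except with probability $2e^{-(\ln K)^2/3}$. For each state of the attractor
we may thus fix samples, of at most twice the expected total size, for which
Eq.~\eqref{eq:sketch} fails at no more than $n/K$ nodes. These nodes, and
those with $a_i<a_0$, are \emph{bad} at time $t$. The \emph{sketch} at time
$t$ consists of the samples and the bad set. The \emph{summary} of the window
at $t$ is the list of sketches at times $t-1,\dots,t+T$.

\emph{Weights.} A node is \emph{depleted} at $t$ if
$\sqrt\kappa\,\hat y_i(t)>\gamma^{-2}$. It is \emph{regular} at $t$ if it is
neither bad nor depleted at any of the times $t,\dots,t+T$. For a regular
node, the $\hat v_{i,c}$ give estimates $\hat\rho_i(t,t+\tau)$. Let
$\tau\in\{1,\dots,T\}$ be the first minimizer of these estimates, and set
\[
s_i(t)=\epsilon+\hat\rho_i(t,t+\tau),\qquad
\chi_i(t)=\frac{b_i(t+\tau)^2}{16\,s_i(t)}\,
\one[\sigma_i(t+1)\ne\sigma_i(t+\tau+1)].
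\]
By Eq.~\eqref{eq:sketch}, $\epsilon+\hat\rho$ is within a factor two of
$\epsilon+\rho$ for large $K$. For the other nodes set $s_i(t)=0$ and
$\chi_i(t)=\gamma\,\one[\sigma_i(t+1)=0]$. Let
\[
\beta_i=\sqrt\kappa+K^{-1}\#\{j:\ i\to j,\ j\text{ depleted at }t+1\}\le3 .
\]
Take either $\psi=\one[b_0b_T<0]$ or $\psi=-\one_B$, and give node $i$ the
weight
\begin{equation}
\Gamma_i=\exp\big(\chi_i(t)-\chi_i(t-1)+\beta_i\one[b_0<0]+\psi\big).
\end{equation}
Given the summary, this is a function of $\sigma_i(t)$ and $b_0,\dots,b_T$.
The two $\chi$ terms cancel in the time average. Their role is to make the sum
over the initial bit $\sigma_i(t)$ inexpensive.

\emph{Counting.} Fix a summary. A history of the inputs of $i$ during
$t,\dots,t+T$ is \emph{compatible} with it if two conditions hold. At each of
these times at which $i$ is not listed as bad, $a_i\ge a_0$ and $y_i$ obeys
Eq.~\eqref{eq:sketch}. If $i$ is not bad at $t$, the $v_{i,c}(t)$ obey it too.
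Define
\begin{equation}
\Xi_i=\sum_{\sigma_i(t)}\ \sum_{o\in\{0,1\}^{T+1}}\
\max\ \E\big[\Gamma_i\,;\ \text{the outputs of $i$ are }o\big].\label{eq:Xi}
\end{equation}
The maximum is over compatible histories, and the expectation is over the
signs of the links into $i$. Once the states at times $t,\dots,t+T+1$ are
fixed, different nodes are independent. The sum of $\prod_i\Gamma_i$ over all
initial states with a compatible trajectory therefore has mean at most
$\prod_i\Xi_i$.

Give a summary whose sets have total size $\ell$ the weight $K^{-\ell}$. These
weights sum to at most $(1+1/K)^{C'n}$. By Markov's inequality, with
probability at least $1-K^{-1/2}$, all summaries and all compatible
trajectories satisfy
\begin{equation}
\sum_i\ln\Gamma_i\le\sum_i\ln\Xi_i+\ell\ln K+2n\ln K/K .\label{eq:union}
\end{equation}

For the summaries of an attractor, Appendix~B proves the following bounds. Put
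$z_i=1+y_i(t)+s_i(t-1)+\sum_cv_{i,c}(t)$. If $i$ is regular at both $t-1$ and
$t$, then, uniformly,
\begin{equation}
\Xi_i\le1+\kappa\Big[I_i(e^\psi-1)+C\sqrt{s_i(t-1)}+C\sqrt{s_i(t)}+o(z_i)\Big]
+C'\beta_i\sqrt\kappa/\gamma .\label{eq:node}
\end{equation}
Any other node that is never bad during $t-1,\dots,t+T$ has
$\Xi_i\le1+C'e^{-\gamma}$. Every node has $\Xi_i\le K$.

\emph{Averaging.} Let $u$ and $u'$ be the mean fractions of inactive and of
depleted nodes. Let $\kappa m_T$ be the mean fraction of nodes that differ
between $\sigma(t)$ and $\sigma(t+T)$, and put
\[
N=1+m_1+\frac u{\sqrt\kappa}+\frac{u'}{2\gamma^2\kappa}.
\]
The bound on the out-degrees gives $\langle\rho(t,t+T)\rangle\le2m_T$,
$\langle z\rangle\le C'N$ and $\langle\beta\rangle\le\sqrt\kappa+2u'$.

Divide Eq.~\eqref{eq:union} by $n$ and average it over the attractor. The last
two terms and the bad nodes contribute at most
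\[
C'\Big[\frac{\kappa m_1+\sqrt\kappa\,u}{\ln K}+\frac{\ln^2K}K\Big]=o(\kappa N).
\]
The other irregular nodes contribute at most $C'e^{-\gamma}u'=o(\kappa N)$.
The last term of Eq.~\eqref{eq:node} also contributes $o(\kappa N)$. On the
left side, a depleted node that is not bad has at least $K/2\gamma^2$ inactive
inputs. So the $\beta$ term has average at least
$\sqrt\kappa\,u+u'/2\gamma^2-o(\kappa)$. Altogether,
\begin{equation}
\frac{\langle\psi\rangle}\kappa+\frac u{\sqrt\kappa}+\frac{u'}{2\gamma^2\kappa}
\le\big\langle I(e^\psi-1)\one_{\rm reg}\big\rangle
+C\Big\langle\big(\epsilon+\min_\tau\rho(t,t+\tau)\big)^{1/2}\Big\rangle+o(N),
\label{eq:averaged}
\end{equation}
where $\one_{\rm reg}$ indicates regularity at both $t-1$ and $t$.

For $\psi=\one[b_0b_T<0]$ we have $\langle\psi\rangle=\kappa m_T$ and
$0\le I(e^\psi-1)\le C\sqrt{\rho(t,t+T)}$. The right side of
Eq.~\eqref{eq:averaged} is then at most $C\sqrt{1+m_T}+o(N)$. The case $T=1$
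gives $m_1\le C$. For general $T$ we can now absorb the term $o(N)$, and
obtain $m_T\le C$ and $N\le C$. This proves Eq.~\eqref{eq:tight}, and shows
that the fraction of irregular nodes tends to zero. Finally take
$\psi=-\one_B$. Since $I(\one_B)\le2(T+1)$ and $1-e^{-1}>1/2$, we obtain
Eq.~\eqref{eq:master}.
\end{proof}

We also need a fact about Gaussian vectors, proved in Appendix~C.

\begin{lemma}\label{lem:gauss}
Given $R,\eta,L>0$, there is $c>0$ such that the following holds for every
$r\in(0,1]$ and all $N\ge N_0(r,R,\eta,L)$. Let $g_1,\dots,g_N$ be centered
and jointly Gaussian, with $\E g_k^2\le R$ and $\E(g_k-g_l)^2\ge\eta$ for
$k\ne l$. If $|x|\le L$, then with probability at least $1/3$ at least $crN$
of the numbers $x+g_k$ lie in $[-r,r]$.
\end{lemma}

\emph{Proof of Theorem~\ref{thm:corridor}(a).} Suppose that, with probability
at least $\varepsilon$, there is a live attractor with
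$\Lambda<1/\varepsilon$. By Hoeffding's and Markov's inequalities, with
probability tending to one, all but $o(\kappa n)$ nodes have
$|\sum_jw_{ij}|\le4\gamma\sqrt K$. By a diagonal argument we can choose a
sequence of networks and attractors with both properties, along which
Lemma~\ref{lem:count} holds for all rational parameters.

Use the perturbation $\delta=r^2\kappa$. It changes $S_i$ by a sum of
independent bounded terms, with variance $(1+o(1))r^2\lambda^2$ and mean
$\delta(\sum_jw_{ij}-2S_i)$. If $|b_i|\le r$, this mean is $o(\lambda)$ except
at the $o(\kappa n)$ nodes above. The output then changes with probability at
least $\Phi(-1)-o(1)>1/7$. A bounded gain thus forces a gap:
\begin{equation}
\kappa^{-1}\langle\one[|b|\le r]\rangle\le7r^2/\varepsilon+o(1).\label{eq:gap}
\end{equation}

Consider the array $\rho_i(t,t')$ at a uniform node, with a uniform origin of
time. By Eq.~\eqref{eq:tight}, it converges in law along a subsequence to a
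stationary array with $\E\rho(t,t')\le C$. Put
$\rho_*(t)=\inf_{t'>t}\rho(t,t')$. There are two cases.

\emph{The inputs recur}, meaning that $\rho_*(0)=0$ almost surely. Take
$B=\{|b_0|\le r\}$, so that $I(\one_B)=2r$. The square root in
Eq.~\eqref{eq:master} is uniformly integrable. Its mean vanishes when we let
$K\to\infty$, then $T\to\infty$ and $\epsilon\to0$. With Eq.~\eqref{eq:gap} we
get $r\le7r^2/\varepsilon$, which is false for small $r$.

\emph{The inputs do not recur.} Choose $\eta>0$ with
$\Prob(\rho_*(0)>\eta)>4\eta$, and put $R=C/\eta$. Each time $t$ satisfies
$\rho_*(t)>\eta$ and $\rho(0,t)<R$ with probability above $3\eta$. Hence, for
every $T$, the following event has probability above $2\eta$: at least
$\eta(T+1)$ times in $[0,T]$ have $\rho(0,t)<R$ and mutual distances above
$\eta$. This condition is open, so for large $K$ it holds for at least a
fraction $\eta$ of the pairs of a node and a window.

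Given $L$, take $c$ from Lemma~\ref{lem:gauss}. Given $r$, take $T$ large, and
let $B$ be the event that at least $cr\eta(T+1)$ margins lie in $[-r,r]$. For
the pairs above, $I(\one_B)\ge2L/3$. By Markov's inequality,
$\langle\one_B\rangle\le\langle\one[|b|\le r]\rangle/(cr\eta)$.
Equations~\eqref{eq:tight}, \eqref{eq:master} and \eqref{eq:gap} now give
\[
\frac{\eta L}3\le\frac{7r}{\varepsilon c\eta}+C .
\]
This is false if we first choose $L$ large and then $r$ small. \qed

\subsection{Freezing beyond the corridor}

We prove Theorem~\ref{thm:corridor}(b) by growing a frozen core, as in
\cite{Flyvbjerg}. Short loops make the nodes dependent. We remove this
dependence by preventing selected nodes from freezing.

Put $s=\sqrt{K/\ln K}$ and $\theta=C_1e^{-x_0/2}/K$. For a suitable absolute
constant $C_1$, all large $K$ and $|m-K|\le2K^{3/4}$,
\begin{equation}
\Prob(\Sigma_m=x)\le\theta\quad(|x|\le4s),\qquad
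\Prob(\Sigma_m\le2s)\le\theta s .\label{eq:atoms}
\end{equation}
At $\gamma^2=\ln K+x_0$ this follows from Eq.~\eqref{eq:point}, and both
probabilities decrease as $\gamma$ grows further. Take $x_0$ so large that
$K\theta\le1/16$.

Let $V=\{i:\sum_jw_{ij}\le h+s\}$. Nodes belong to $V$ independently, and a
node has on average at most $s/8$ inputs in $V$. It has more than $s$ of them
with probability at most $e^{-s}$. Since $n\le\exp(K^{1/4})$, with probability
tending to one this happens at no node. The set $\mathcal S_0$ of states in
which all nodes outside $V$ are active is then invariant. Appendix~A shows
that the standard start enters $\mathcal S_0$ in two steps, with probability
tending to one. In particular, its attractor is live.

For a set $J$ of nodes we define decreasing subcubes $\mathcal S_k^J$. In
$\mathcal S_0^J$ the nodes of $V\cup J$ are free and the others are active. To
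obtain $\mathcal S_{k+1}^J$, take each free node $i\notin J$ for which $U_i$
is constant on $\mathcal S_k^J$, and fix it at that constant. These subcubes
do not depend on the signs of the links into $J$. By induction on $k$, we have
$\mathcal S_k^\emptyset\subset\mathcal S_k^J$, and every attractor in
$\mathcal S_0$ lies in $\mathcal S_k^\emptyset$.

Let $\phi_k(l)$ be the largest probability that a node $i\notin J$ is free in
$\mathcal S_k^J$, over all $i$ and all $|J|\le l$. If $i$ is free in
$\mathcal S_{k+1}^J$, then $\mathcal S_k^J=\mathcal S_k^{J\cup\{i\}}$ and
$U_i$ is not constant on this subcube. The subcube
$\mathcal S_k^{J\cup\{i\}}$ is independent of the signs of the links into $i$.
Suppose that it leaves $\ell$ inputs of $i$ free and fixes $m$ inputs as
active. Then $U_i$ can vary only if the sum $\Sigma_m$ over these $m$ inputs
is within $\ell$ of $h+\frac12$. If $l\le s$ and $i$ has at most $s$ inputs in
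$V$, Eq.~\eqref{eq:atoms} bounds the probability of this by $2\ell\theta$.
Therefore
\[
\phi_{k+1}(l)\le2\theta\big(l+2K\phi_k(l+1)\big)+e^{-s}.
\]
Since $4K\theta\le1/2$, iterating $k=\lceil3\log_2K\rceil$ times gives
$\phi_k(1)\le9\theta$. The expected number of free nodes in
$\mathcal S_k^\emptyset$ is thus at most $9\theta n$.

It remains to bound the gain. For $\sigma\in\mathcal S_0$ put
$M_i=S_i(\sigma)-h-\frac12$. A perturbation of density $\delta$ turns $M_i$
into $(1-\delta)M_i+\Delta$. At most $s$ inputs are inactive, so
$|\E\Delta|\le\delta(s+h+1)$ and $\E\Delta^2\le2K\delta$. For $\delta\le1/2$,
Chebyshev's inequality shows that the output changes with probability at most
$8K\delta/M_i^2$. Hence
\[
\Lambda\le\frac{8K}n\sum_i\ \max_{\sigma\in\mathcal S_k^{\{i\}}}M_i(\sigma)^{-2}.
\]
On $\mathcal S_k^{\{i\}}$ we have
$|M_i|\ge\max(\frac12,|\Sigma_m-h-\frac12|-\ell)$, with
$\E\ell\le18K\theta$. We bound the mean of the maximum on the event that $i$
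has at most $s$ inputs in $V$, where $\ell\le s$. The values
$|\Sigma_m|\le4s$ contribute at most $C\theta$. The values
$4s<|\Sigma_m|\le\frac12\sqrt{K\ln K}$ have probability at most $K^{-1/9}$ by
Hoeffding's inequality, and contribute at most $K^{-1/9}s^{-2}$. Larger values
contribute at most $C/(K\ln K)$.

Outside an event of vanishing probability, $\Lambda$ therefore has mean at
most $CK\theta+o(1)$. Since $K\theta=C_1e^{-x_0/2}$, Markov's inequality
proves both bounds of part (b) for large $x_0$. \qed

\section{Discussion}

The corridor of Ref.~\cite{source} is a property of the attractors themselves
and does not require random wiring. For live attractors on $K$-topologies, the
activity and the location of the transition are fixed by $F_+$ and $K$. The
critical excess of excitation is
$F_+-\frac12\sim\frac12\sqrt{\ln K/K}$. Clustering, reciprocity and spatial
structure can move it by a relative amount of at most $O(\ln\ln K/\ln K)$.

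This bears on the proposal in Ref.~\cite{source} that a growing neural network
stays critical at a constant level of inhibition. Within the sizes covered by
Theorem~\ref{thm:corridor}, growth in $n$ at fixed large $K$ leaves the
corridor in place, but growth in $K$ moves it. With unit weights and a fixed
threshold, a constant level such as $20\%$ inhibition eventually freezes the
network on every $K$-topology.

The results have several limits. Below the corridor we prove amplification at
a small positive density of flips, and not for a single flip. We show that a
live attractor is reached there only under the conditions of
Proposition~\ref{prop:live}. The proofs give no explicit $K_0$ and do not
resolve the interior of the corridor, where short loops may matter. Broad
in-degree distributions, and signs attached to nodes instead of links, are not
covered.

\appendix

\section{The initial state}

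Let $n\le\exp(K^{1/4})$. With probability tending to one, the standard start
has $A\ge3/4$ and $a_i\ge0.85$ for all $i$. We condition on such a start.

\emph{Entry into $\mathcal S_0$.} Let $\gamma\ge\sqrt{\ln K}$. By
Eq.~\eqref{eq:tail}, each node is inactive at time $1$ with probability at
most $Ce^{-0.42\gamma^2}$, independently of the others. There are no
self-links, so the terms of $\sum_jw_{ij}(1-\sigma_j(1))$ are independent.
This sum has mean at most $K^{0.1}$ and variance at most $K^{0.6}$. By
Bernstein's inequality, it exceeds $s$ with probability at most
$\exp(-K^{1/3})$. With probability tending to one it does so at no node, and
then every node outside $V$ is active at time $2$.

\emph{Proof of Proposition~\ref{prop:live}.} In a fixed state, a node with
$a_i\ge1/2$ is next inactive with probability at most $q=Ce^{-\gamma^2/5}$.
Under (i), the probability that some state with $A\ge3/4$ is mapped to a state
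with $A<3/4$ is at most $4^nq^{n/5}$. Under (ii), the next value of $a_i$
depends on at most $DK$ bits. The probability that some state with
$\min_ia_i\ge1/2$ is mapped to a state without this property is then at most
$n\,2^{DK}2^{2K}q^{K/3}$. Both bounds tend to zero if $\gamma_0$ is large. In
either case the start lies in an invariant set whose attractors are live. \qed

To verify (i) for an ER graph, fix a state with $A\ge3/4$. The events
$a_i<1/2$ are independent and have probability at most $e^{-cK}$. So (i) fails
with probability at most $4^ne^{-cn\ln K}$.

\section{Bounds for a single node}

We prove the bounds on $\Xi_i$ used in Lemma~\ref{lem:count}.

\emph{Basic estimates.} At a time when $i$ is neither bad nor depleted, a
compatible history has at most $2K/\gamma^2$ inactive inputs. For
$m\ge K(1-5/\gamma^2)$, Eq.~\eqref{eq:point} gives
\begin{equation}
\Prob(\Sigma_m=x)\le C(\lambda/K)\,e^{x\operatorname{artanh}\mu},\qquad
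\mu\le\operatorname{artanh}\mu\le2\mu .\label{eq:envelope}
\end{equation}
The scale $s$ of a regular node satisfies $s\ge\epsilon$ and
$\mu^2\lambda^2s\le C$. Summing Eq.~\eqref{eq:envelope}, we find for the
margin $b$ at such a time
\begin{equation}
\Prob(b<0)\le C\sqrt\kappa/\gamma,\qquad \Prob(|b|\le1)\le C\kappa,\qquad
\E e^{-b^2/16s}\le C\kappa\sqrt s .\label{eq:single}
\end{equation}

Next take two such times, at which $\ell=\lambda^2\rho>0$ inputs differ. Then
$\mu^2\ell\le4$. Form the sum of the signs over the inputs active only at the
first time, and the sum over those active only at the second. Let $\Delta$ be
the sum of their absolute values. Hoeffding's inequality gives
$\Prob(\Delta>(2+x)\sqrt\ell)\le4e^{-x^2/2}$. Given these signs, apply
Eq.~\eqref{eq:envelope} to the inputs active at both times. The two margins
have opposite signs with probability at most
$C(\lambda/K)\Delta e^{2\mu\Delta}$, and in that case both are at most
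$\Delta/\lambda$ in size. Therefore
\begin{equation}
\E\big[e^{\Delta^2/4\ell}\,;\ \text{opposite signs}\big]\le C\kappa\sqrt\rho .
\label{eq:opposite}
\end{equation}
For the two times that define $\chi_i(t)$ we have $\rho\le2s_i(t)$, and so
$2\chi_i(t)\le\Delta^2/4\ell$.

Finally, $|p(m+1)-p(m)|\le C\lambda/K$. If $x\in\{h-1,h\}$ has the parity of
$m$, then
\[
p(m)-p(m+2)=F_+\Prob(\Sigma_m=x)\Big[F_+-(1-F_+)\frac{m-x}{m+x+2}\Big]
=O(\mu\lambda/K).
\]
By Eq.~\eqref{eq:sketch}, the number of active inputs at time $t$ varies by at
most $CK\sqrt{\kappa z_i}/\ln K$ over compatible histories. Hence
\begin{equation}
\max\Prob(b_0<0)+\max\Prob(b_0>0)
\le1+C\kappa\Big(\frac1\lambda+\frac{\gamma\sqrt{z_i}}{\ln K}\Big)
=1+o(\kappa z_i).\label{eq:trivial}
\end{equation}

\emph{Nodes regular at $t-1$ and $t$.} Let $\Gamma^\circ$ be $\Gamma_i$
without its $\beta$ term, and write $\chi=\chi_i(t)$. For one value of
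$\sigma_i(t)$ the factor $e^{-\chi_i(t-1)}$ equals $1$. For the other it
equals $\Omega=\exp(-b^2/16s_i(t-1))$, where $b$ is one of
$b_0,\dots,b_{T-1}$, specified by the summary.

In Eq.~\eqref{eq:Xi} with $\Gamma^\circ$, subtract $\one[b_0>0]$ from the
integrand in which $\sigma_i(t)$ and all outputs are $1$. Subtract
$\one[b_0<0]$ from the one in which they are all $0$.
Equation~\eqref{eq:trivial} accounts for the subtracted terms. Every remaining
integrand is bounded in size by a constant times
\[
\one[\text{some }|b_\tau|\le1]+\Omega
+e^{\chi}\,\one[\text{the signs of the $b_\tau$ are not all equal}].
\]
By Eqs.~\eqref{eq:single} and \eqref{eq:opposite}, these remainders contribute
at most $C'\kappa\sqrt{z_i}$.

For bounded $z_i$ we can compute them. Write $S_i$ as the sum $\Sigma_m$ over
the inputs that are always active, plus the sums over the non-constant
patterns. We have $\gamma^2|m/K-1|\to0$. By Eq.~\eqref{eq:point}, each
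admissible value $x=O(\lambda)$ of $\Sigma_m$ has probability
$(2+o(1))\lambda/K$, and these values are two apart. So $\kappa^{-1}$ times
the law of $\Sigma_m/\lambda$ tends to Lebesgue measure. Since
$\mu\lambda\to0$, the pattern sums divided by $\lambda$ are asymptotically
independent $N(0,v_{i,c})$ variables. This holds for all compatible histories,
because their values of $v_{i,c}$ agree up to $o(1)$.

The integrands are continuous outside finitely many hyperplanes
$b_\tau=\text{const}$, which are null for $I_i$. Their tails are uniformly
negligible by Eq.~\eqref{eq:envelope}, the sub-Gaussian tails of the pattern
sums, and the bound on $e^{2\chi}$ in Eq.~\eqref{eq:opposite}. The maximized
remainders therefore sum to
$\kappa I_i\big((1+\Omega)e^{\chi+\psi}-1\big)+o(\kappa)$, uniformly for
bounded $z_i$. Now
\[
(1+\Omega)e^{\chi+\psi}-1\le e^\psi-1+3\Omega+6(e^\chi-1).
\]
We have $I_i(\Omega)=C\sqrt{s_i(t-1)}$. Also
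$I_i(e^\chi-1)\le\E|g|e^{g^2/16s_i(t)}\le C\sqrt{s_i(t)}$, where $g$ is a
centered Gaussian of variance at most $2s_i(t)$.

The error in the bracket of Eq.~\eqref{eq:node} is thus $o(1)$ for bounded
$z_i$. It is at most $C'\sqrt{z_i}$ in general, since
$|I_i(e^\psi-1)|\le C'\sqrt{z_i}$. It is therefore $o(z_i)$ uniformly.

Restoring the $\beta$ term multiplies $\Gamma^\circ$ by at most
$1+C\beta_i\one[b_0<0]$. By Eqs.~\eqref{eq:single} and \eqref{eq:opposite},
together with $\kappa\rho\le4/\gamma^2$, this adds at most
$C'\beta_i\sqrt\kappa/\gamma$. Equation~\eqref{eq:node} follows.

\emph{Other nodes.} Suppose that $i$ is never bad during $t-1,\dots,t+T$.
Since $a_i\ge a_0$, Hoeffding's inequality gives
$\Prob(b_\tau\le1)\le e^{-a_0\gamma^2/4}$ for each $\tau$. The event that some
$b_\tau\le1$ contributes at most
$C'(e^{\gamma-a_0\gamma^2/4}+\sqrt\kappa)$ to $\Xi_i$. Here we use
Eq.~\eqref{eq:opposite} if $i$ is regular at $t$, and $\chi_i(t)\le\gamma$ if
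it is not. If all $b_\tau>1$, the weight is $1$ for $\sigma_i(t)=1$. For
$\sigma_i(t)=0$ it is either $e^{-\gamma}$ or $\Omega$, and
$\E\Omega\le C\sqrt\kappa$. Thus $\Xi_i\le1+C'e^{-\gamma}$. Finally, every
node has $\E e^{\chi_i(t)}\le Ce^\gamma$, so that $\Xi_i\le C'e^\gamma\le K$.

\section{Separated Gaussian variables}

We prove Lemma~\ref{lem:gauss}. First consider $J$ variables of the form
$g_k=\bar g+\sqrt v\,\zeta_k$. Here $\bar g$ and the standard Gaussians
$\zeta_k$ are independent, $\E\bar g^2\le R$, and $\eta/2\le v\le R$. With
probability at least $3/4$ we have $|\bar g|\le2\sqrt R$. Given such a value,
the numbers $x+g_k$ fall in $(-r,r)$ independently, each with probability at
least $2c'r$, where $c'=c'(R,\eta,L)>0$. For large $J$, at least $c'rJ$ of
them do so with total probability at least $2/3$. Fix such a $J$. By
compactness, this probability exceeds $1/2$ for all $|x|\le L$ and all
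covariance matrices in a neighborhood of this family.

In the general case, color the indices by their variances and the pairs by
their covariances, at a fine resolution. By Ramsey's theorem, every large
enough set of indices contains a monochromatic subset of any prescribed size
$J'$. Its common covariance is at least $-R/(J'-1)$, up to the resolution. For
large $J'$, any $J$ of its members therefore have a covariance matrix in the
neighborhood above. Removing such groups one at a time covers all but a bounded
number of indices.

Each group has at least $c'rJ$ visits to $[-r,r]$ with probability above
$1/2$. So with probability at least $1/3$, at least a quarter of the groups do.
The lemma follows with $c=c'/5$. \qed

\end{document}
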